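# Optimality of the Minimum Complexity Echo State Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simple cycle reservoir (SCR) of Rodan and Tiňo is a ring of units that differ only in the signs of their input weights. It competes with random echo state networks (ESN) in experiments, but its known optimality concerns only linear recall by linear units at infinite precision. We prove that it is optimal, up to constants, at every degree of non-linearity and every precision. Among all tanh networks with $N$ units and a reservoir matrix of norm at most one, read through noise of variance $\eta^2\le N$, the largest information processing capacity of degree $p$ has order $\min\{N,(N/\eta^2)^{p/(p+1)}\}$. A deterministic SCR with three adjustable scalars attains this order. At low noise, the degree-$p$ capacity of an SCR can be brought arbitrarily close to the universal limit $N$ in ratio. Dense random reservoirs are not optimal: at fixed noise, their non-linear capacities fall short by a power of $N$. We also show why the input signs need to be balanced.**

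***Index Terms*—Reservoir computing, Echo state networks, Simple cycle reservoir, Information processing capacity, Memory–non-linearity trade-off**

## I. Introduction

A reservoir computer passes a time series through a fixed dynamical system and trains only a readout of its state. In the Echo State Network (ESN) [2], that system is a randomly wired recurrent network. Rodan and Tiňo [1] asked how much of this construction is needed. They found that a ring with one coupling weight, one input magnitude and deterministic input signs performs comparably on standard benchmarks. For linear units, they proved that this Simple Cycle Reservoir (SCR) has memory capacity $N-1+r^{2N}$, close to the bound $N$ of Jaeger [3]. Later work described the kernel of the linear SCR [5] and proved its universality with non-linear readouts [6], [7].

These results leave the central comparison open, for four reasons: **1)** most of the benchmarks required tanh units; **2)** memory capacity measures recall, whereas applications need non-linear functions of the past; **3)** the capacity formula assumes that the state is read with unlimited precision; **4)** the linear theory gives the sign pattern $(+,-,\dots,-)$ full capacity, although balanced patterns work better in practice. The last point is posed as an open question in [1].

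We address all four, using the information processing capacities of Dambre et al. [4] with a noisy readout. We show that: **1)** one bound limits the capacity of each degree in every non-expanding tanh network, even with trained weights; **2)** the SCR attains this bound up to a constant, in every degree and at every noise level; **3)** dense random reservoirs miss it by a power of $N$; **4)** an SCR can attain it at fixed noise only if both signs occur on a positive fraction of its units.

Section II defines the networks and capacities, and Section III the reservoir classes. Section IV states the results. Section V discusses them and the earlier literature, and Section VI concludes. All proofs are in the appendices.

## II. Echo State Networks and Their Capacities

We consider a network with one input and $N$ reservoir units,
$$x(t)=\tanh\big(Wx(t-1)+Vs(t)+b\big),\tag{1}$$
where $W$ is an $N\times N$ matrix and $V,b\in\mathbb R^N$. We call it *non-expanding* if the operator norm satisfies $\|W\|\le1$. This includes the sufficient condition for echo states in [2], and every normal matrix of spectral radius at most one. By Lemma 2 below, the state of such a network is a function of the input history.

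The inputs are i.i.d., with a symmetric law on $[-1,1]$ of variance $\sigma^2>0$. Write $x$ for the present state and $s_k$ for the input $k\ge0$ steps earlier. Let $P_0=1,\ P_1(s)=s/\sigma,\dots$ be the orthonormal polynomials of the input law. For finitely supported multi-indices $\alpha$, the products
$$P_\alpha=\prod_{k\ge0}P_{\alpha_k}(s_k)$$
form an orthonormal basis of the square integrable functions of the history. The degree of $P_\alpha$ is $|\alpha|=\sum_k\alpha_k$.

The readout is $y=U^T(x+\eta\xi)+U_0$. The noise $\xi$ is independent of the inputs, with zero mean and identity covariance. Put $R=\mathrm{Cov}(x)$ and $m_\alpha=E[xP_\alpha]$. The capacity for the target $P_\alpha$, $\alpha\neq0$, is
$$C_\alpha=1-\min_{U,U_0}E(y-P_\alpha)^2=m_\alpha^T(R+\eta^2I)^{-1}m_\alpha,\tag{2}$$
with the pseudo-inverse when $\eta=0$. The *information processing capacity of degree $p$* [4] is
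$$IPC_p=\sum_{|\alpha|=p}C_\alpha .\tag{3}$$
It measures how many independent degree-$p$ functions of the past the network can compute. In particular, $IPC_1$ is the short term memory capacity with delay zero included.

The parameter $\eta$ also describes ridge regression, the training method of [1]. The minimizer in (2) is the population ridge solution with penalty $\eta^2\|U\|^2$. Its accuracy on noise-free states is $C_\alpha+\eta^2\|U\|^2$, which lies between $C_\alpha$ and $2C_\alpha$.

## III. Simple and Random Reservoirs

### A. Reservoir Topology

We compare three classes.

- *Simple Cycle Reservoir (SCR)*: with indices taken modulo $N$,
$$x_i(t)=\tanh\big(r\,x_{i-1}(t-1)+v\chi_i\,s(t)+\beta\big),\tag{4}$$
where $0<r<1$, $v>0$, $\chi_i=\pm1$, and the bias $\beta$ is common to all units.
- *Random orthogonal reservoir*: $W=gO$, where $O$ is a Haar distributed orthogonal matrix and $0<g\le1$.
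- *Gaussian reservoir*: the entries of $W$ are independent $\mathcal N(0,g^2/N)$ with $0<g\le1$. This is the classical ESN of limiting spectral radius $g$. It need not be non-expanding, so we define its state by running (1) from zero over the last $\lfloor N^{1/3}\rfloor$ inputs.

### B. Input Weight Structure

For an odd prime $N$, the *Legendre pattern* has $\chi_i=+1$ if $i$ is a square modulo $N$, including $i=0$, and $\chi_i=-1$ otherwise. It replaces the digits of $\pi$ used in [1] by a sequence whose correlations are provably small [17].

For the random reservoirs, we call the input layer *$\Lambda$-dense* if
$$\max_i|e_i|\le\Lambda\|e\|/\sqrt N\qquad\text{for all }e\in\mathrm{span}(V,b).$$
The Legendre input layer is $3$-dense. So, with probability tending to one, are input weights and biases drawn independently and uniformly from symmetric intervals of any widths.

## IV. Non-linear Capacity of SCR Architecture

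### A. The Limit for All Non-expanding Networks

*Theorem 1:* Every non-expanding network with $N$ units satisfies, for all $p\ge1$ and $\eta\ge0$,
$$IPC_p\le\min\Big\{N,\ 4\,(N/\eta^2)^{p/(p+1)}\Big\}.$$

The bound $N$ is known and holds for every reservoir [3], [4]. The second bound comes from saturation: a signal can survive many passages through tanh only at small amplitude. Appendix B contains the proof.

### B. The Cycle Attains the Limit

*Theorem 2:* Fix the input law and a degree $p\ge1$.

(a) There is $c>0$ such that, for every odd prime $N$ and every $\eta^2\le N$, the SCR with the Legendre pattern and suitable $r,v,\beta$ has
$$IPC_p\ge c\,\min\Big\{N,\ (N/\eta^2)^{p/(p+1)}\Big\}.$$

(b) For every $\delta>0$ there is $c'>0$ such that, for all sufficiently large primes $N$, some SCR with $N$ units has
$$IPC_p\ge(1-\delta)N\qquad\text{whenever }\eta^2\le c'N^{-1/p}.$$

The weights have the form
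$$r=1-\frac1L,\qquad v=\frac{\theta}{L},\qquad\beta=\frac{\theta_0}{L^{3/2}}.\tag{5}$$
Here $\theta$ and $\theta_0$ are constants, with $\theta_0=0$ for odd $p$. The memory length $L$ has order $\min\{N^{1/p},(N/\eta^2)^{1/(p+1)}\}$. Appendix C contains the proof.

*Corollary 1:* For each degree $p$ and input law there is a constant $K$ with the following property. Given any non-expanding network with $N$ units and any $\eta^2\le N$, a Legendre SCR with at most $KN$ units has at least the same $IPC_p$.

Indeed, take an integer $K'\ge3$ with $c\sqrt{K'}\ge4$, and apply Theorem 2(a) to a prime between $K'N$ and $2K'N$.

### C. Dense Random Reservoirs Do Not

*Theorem 3:* There is an absolute constant $\varepsilon>0$ with the following property. Fix $\eta>0$, $\Lambda$, $p$ and the input law. For each $N$, choose any $0<g\le1$ and any $\Lambda$-dense input layer, independently of the random matrix. Then
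$$E\,[IPC_p]=O\big(N^{p/(p+1+\varepsilon)}\big),$$
uniformly in these choices, for the random orthogonal reservoir if $p\ge2$ and for the Gaussian reservoir if $p\ge3$.

Appendix D contains the proof. By Theorem 2, the SCR reaches order $N^{p/(p+1)}$ at the same noise level. Imposing the finite run on the SCR too would not change this: for $p\ge3$ its states would move by only $\exp(-cN^{1/12})$.

### D. Balance of the Input Signs

*Theorem 4:* Consider any SCR, and let $\mu=N^{-1}\sum_i\chi_i$. For all $p\ge1$ and $\eta>0$,
$$IPC_p\le1+4\left(\frac{p\,(1-\mu^2)N}{\eta^2}\right)^{p/(p+1)}.$$

The effective size $(1-\mu^2)N$ is greatest for balanced signs, and is at most four times the number of minority signs. For the pattern $(+,-,\dots,-)$ we obtain $IPC_1\le1+8/\eta$, whatever $N,r,v,\beta$ are. A balanced pattern achieves order $\min\{N,\sqrt N/\eta\}$. This explains, in terms of capacity, the preference for balance reported in [1]. Appendix B contains the proof.

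## V. Discussion

The proofs show what distinguishes the cycle. To retain $L$ past inputs, a network must carry them at amplitude about $L^{-1/2}$. Each passage through tanh then produces a distortion of size about $L^{-3/2}$. On a cycle, successive distortions have the same sign (Lemma 5), and $L$ of them add up to a non-linear signal as large as the linear one. In a dense random reservoir, each distortion is, apart from a scalar damping, nearly orthogonal to those accumulated before (see (13)). The total is then much smaller. The cycle therefore differs from a typical orthogonal reservoir, although the two are often grouped together in the linear theory [9].

The closest earlier scaling law is that of Ganguli, Huh and Sompolinsky [10]. They obtained $\sqrt N$ scaling for Fisher memory under a limited dynamic range, with noise injected into the dynamics. Their solution is a divergent chain, and normal networks such as the cycle do poorly by their measure. Toyoizumi [11] obtained nearly extensive memory using error-correcting non-linear dynamics. Frady, Kleyko and Sommer [12] analyzed symbol recall by saturating units coupled through a permutation. All three concern recall. The power-law forgetting at $\|W\|=1$ that underlies Theorem 1 was studied by Mayer [13].

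The trade-off between memory and non-linearity was examined in [4], [14]. Takasu and Aoyagi [15] derived sublinear growth of $IPC_1$ with the number of readout units of a random network by the cavity method, and studied higher degrees numerically. Abdalla and Rontani [16] observed that higher degrees are fragile under readout noise. Ballarin, Grigoryeva and Ortega [8] showed that input scaling alone can move the noise-free memory capacity between its extreme values. This is one reason to fix the precision and optimize the scaling, as we do. We know of no earlier matching bounds on the degree-$p$ capacities of tanh networks, or proof that a cycle outperforms tuned random reservoirs in these capacities.

The results have limits. The constant in Theorem 2 depends on $p$ and is not optimized, and Theorem 3 is asymptotic. Capacities add up performance over tasks, so another reservoir may be better at a particular task. The Gaussian case is proved only for the stated run length.

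Finally, the norm in Theorem 1 cannot be replaced by the spectral radius. Let $a>0$ solve $a=\tanh 2a$. A delay line with coupling $2$, fed at its first unit with weight $2a$, stores inputs $\pm1$ exactly as $\pm a$. Its spectral radius is zero, yet $IPC_1=Na^2/(a^2+\eta^2)$. No restriction on the competitor is needed in Theorem 2(b), where the SCR approaches the bound valid for all reservoirs.

## VI. Conclusion

For tanh reservoirs with a linear readout, the three questions raised in [1] have the following answers in terms of capacity.

1) A single cycle is enough. No non-expanding network exceeds it by more than a constant factor in any fixed degree.
2) No randomness is needed, and dense random wiring loses a power of $N$ at fixed precision.
3) The optimal capacity of degree $p$ has order $\min\{N,(N/\eta^2)^{p/(p+1)}\}$.

## Appendix A. Notation and Auxiliary Results

For vectors in $\mathbb R^N$, $\|x\|$ is the Euclidean norm. We also use the normalized quantities
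$$|x|_q=\Big(\frac1N\sum_i|x_i|^q\Big)^{1/q},\qquad|x|=|x|_2,\qquad\langle x,y\rangle=\frac{x^Ty}{N}.$$
The letters $c,K$ denote positive constants that may change from line to line. A multi-index $\alpha$ is *$L$-old* if $\alpha_k\ne0$ for some $k\ge L$. At most $L^p$ multi-indices of degree $p$ are not $L$-old.

*Lemma 1:*

(i) $C_\alpha\le\min\{1,\|m_\alpha\|^2/\eta^2\}$, and $C_\alpha$ is non-increasing in $\eta$.

(ii) $\sum_{\alpha\neq0}C_\alpha=\sum_j\lambda_j/(\lambda_j+\eta^2)\le N$, where the $\lambda_j$ are the non-zero eigenvalues of $R$.

(iii) For $\eta>0$, any set $A$ of non-zero multi-indices and any unit vector $e$,
$$\sum_{\alpha\in A}C_\alpha\le1+\eta^{-2}\sum_{\alpha\in A}\big(\|m_\alpha\|^2-(e^Tm_\alpha)^2\big).$$

*Proof:* Part (i) follows from (2). Parseval's identity gives $R=\sum_{\alpha\ne0}m_\alpha m_\alpha^T$, and hence (ii). For (iii), let $R_A=\sum_{\alpha\in A}m_\alpha m_\alpha^T\preceq R$. The left side is at most $\mathrm{tr}\,R_A(R_A+\eta^2I)^{-1}$. The largest eigenvalue of $R_A$ contributes at most $1$ to this trace. The other eigenvalues sum to at most $\mathrm{tr}R_A-e^TR_Ae$. ∎

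*Lemma 2:* Let two copies of a non-expanding network start in $[-1,1]^N$ and receive the same $L\ge0$ inputs. Their final states satisfy $|x-x'|^2\le6/(L+1)$. Consequently,
$$\sum_{\alpha\ L\text{-old}}\|m_\alpha\|^2\le\frac{3N}{L+1}.\tag{6}$$

*Proof:* Consecutive non-zero Taylor coefficients of $\sinh^2z$ have ratio at most $1/3$. Thus $(1-z^2/3)\sinh^2z\le z^2$ for real $z$, which is equivalent to $\tanh^2z\le z^2/(1+2z^2/3)$. For $h=|a-a'|$,
$$|\tanh a-\tanh a'|=\frac{2\sinh h}{\cosh h+\cosh(a+a')}\le2\tanh\frac h2 .$$
The squared difference is therefore at most $\psi(h^2)$, where $\psi(q)=q/(1+q/6)$ is increasing and concave.

Let $q_j$ be the value of $|x-x'|^2$ after $j$ steps. Jensen's inequality and $\|W\|\le1$ give $q_{j+1}\le\psi(q_j)$, that is,
$$1/q_{j+1}\ge1/q_j+1/6.\tag{7}$$
Since $q_0\le4$, the first claim follows.

Now let $x'$ share $s_0,\dots,s_{L-1}$ with $x$ and have independent older inputs. The left side of (6) equals
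$$E\big\|x-E[x\mid s_0,\dots,s_{L-1}]\big\|^2=\tfrac12E\|x-x'\|^2 .\qquad∎$$

For the SCR, define
$$F(a_0,a_1,\dots)=\tanh\big(a_0+r\tanh(a_1+r\tanh(\cdots))\big)$$
and $f_\alpha=E\big[F\big((\beta+vs_k)_k\big)P_\alpha\big]$. These coefficients depend neither on $N$ nor on the signs. For a finite set $S$ of delays, let $\chi_S\in\mathbb R^N$ have entries $\prod_{k\in S}\chi_{i-k}$. We write $f_S$ when $\alpha$ is the indicator of $S$, and $\partial_S=\prod_{k\in S}\partial_k$ with $\partial_k=\partial/\partial a_k$.

*Lemma 3:* For an SCR, $m_\alpha=f_\alpha\,\chi_{S(\alpha)}$, where $S(\alpha)=\{k:\alpha_k\text{ is odd}\}$.

*Proof:* Iterating (4) gives $x_i=F((\beta+v\chi_{i-k}s_k)_k)$. The sequence $(\chi_{i-k}s_k)_k$ has the same law as $(s_k)_k$, and $P_n(-s)=(-1)^nP_n(s)$. ∎

In the next two lemmas, $r=1-1/L$ with an integer $L\ge2$, and the indices $k_1,\dots,k_n$ may repeat.

*Lemma 4:* For every $n\geq1$ there is $K_n$ such that, for all real sequences $a$,
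$$|\partial_{k_1}\cdots\partial_{k_n}F(a)|\le K_nL^{(n-1)/2}\,e^{-\max_jk_j/(2L)}.$$

*Proof:* Put $w=1/(2\sqrt L)$. On the strip $|\mathrm{Im}\,z|\le w$ we have $|\cosh z|^2\ge\cos^2w\ge1-1/(4L)$. Hence $|\tanh'z|\le2$ and $r|\tanh'z|\le1-1/(2L)$ there. In particular, $|\mathrm{Im}(r\tanh z)|\le|\mathrm{Im}\,z|$.

Let each of $a_{k_1},\dots,a_{k_n}$ range over a complex disc of radius $w/n$ about its real value. All arguments $z_j=a_j+r\tanh z_{j+1}$ stay in the strip, so $F$ is holomorphic in these variables. For $k=\max_jk_j$,
$$|\partial_kF|=|\tanh'z_0|\prod_{j=1}^kr|\tanh'z_j|\le2e^{-k/(2L)}.$$
Cauchy's estimate for the remaining $n-1$ derivatives gives the result. ∎

*Lemma 5:* Derivatives of $F$ of even order vanish at $0$. For $n=2j+1$, the number
$$(-1)^j\,\partial_{k_1}\cdots\partial_{k_n}F(0)$$
is non-negative. If $L\ge n$ and all indices lie in $[L,2L)$, it is at least $c_nL^j$, where $c_n>0$ depends only on $n$.

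*Proof:* $F$ is odd. Let $\tilde F$ be obtained from $F$ by replacing tanh with tan, with all but finitely many variables set to zero. Since $F(ia)=i\tilde F(a)$, the displayed number is the corresponding derivative of $\tilde F$. The Taylor coefficients of tan are non-negative, and hence so are those of $\tilde F$.

For the lower bound, set $a_k=0$ outside $[L,2L)$. The coefficients can only decrease if we replace $\tan z$ by $z+z^3/3$ at depths below $L$, and by $z$ at the other depths. The resulting function is $\Psi(\sum_kr^{k-L}a_k)$, where $\Psi$ is the $L$-fold iterate of $z\mapsto rz+(rz)^3/3$.

For $q\ge1$, the power $(rz+(rz)^3/3)^q$ contains the terms $r^qz^q$ and $(q/3)r^{q+2}z^{q+2}$. Choosing the $j$ iterations at which the degree rises by two shows that $z^n$ has coefficient at least $\binom Lj3^{-j}r^{nL}$ in $\Psi$. The derivative is therefore at least $n!\binom Lj3^{-j}r^{2nL}$. Finally, $r^L\ge1/4$. ∎

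## Appendix B. Proofs of Theorems 1 and 4

Lemma 1(ii) gives $IPC_p\le N$. For $\eta>0$, put $B=N/\eta^2$. Lemma 1(i) and (6) give, for every integer $L\ge0$,
$$IPC_p\le L^p+\frac{3B}{L+1}.$$
Taking $L=\lfloor B^{1/(p+1)}\rfloor$ proves Theorem 1.

For Theorem 4, let $e=(1,\dots,1)^T/\sqrt N$, and let $i,i'$ be independent uniform indices. Then
$$1-\frac{(e^T\chi_S)^2}{N}=2\Pr\big[(\chi_S)_i\ne(\chi_S)_{i'}\big]\le2\sum_{k\in S}\Pr[\chi_{i-k}\ne\chi_{i'-k}]=|S|(1-\mu^2).$$
By Lemma 3, every $\alpha$ of degree $p$ thus satisfies
$$\|m_\alpha\|^2-(e^Tm_\alpha)^2\le p(1-\mu^2)\|m_\alpha\|^2 .$$
Apply Lemma 1(iii) to the $L$-old multi-indices of degree $p$, and use (6). With $B'=p(1-\mu^2)B$, this gives $IPC_p\le L^p+1+3B'/(L+1)$. Take $L=\lfloor B'^{\,1/(p+1)}\rfloor$. ∎

## Appendix C. Proof of Theorem 2

Let $\mathcal S$ be the family of $p$-element sets of integers in $[L,2L)$. For $L\geq p$, its size $M$ satisfies $(L/p)^p\le M\le L^p$. Let $\Omega_p$ be the $N\times M$ matrix with columns $\chi_S$, $S\in\mathcal S$. It is a degree-$p$ analogue of the rotation matrix $\Omega$ of [1]. Denote by $\nu$ the number of eigenvalues of $\Omega_p\Omega_p^T$ that are at least $N/2$.

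*Lemma 6:* For every $p\geq1$ and $\delta>0$ there are $\theta,c_0>0$, $\theta_0\ge0$ and an integer $L_0>p$ with the following property. For $L\ge L_0$, the weights (5) give $f_S\ne0$ for all $S\in\mathcal S$. Moreover, for every $N$ and every sign pattern,
$$IPC_p\ge\nu-\delta L^p\qquad\text{whenever }\eta^2\le c_0NL^{-p-1}.$$

*Proof:* Here $c$ and $K$ depend only on $p$ and the input law, and $\theta\le1$. We repeatedly combine Lemma 4 with the estimate $\sum_{k_1,\dots,k_n}e^{-\max_jk_j/(2L)}=O(L^n)$.

*1) The coefficients of degree $p$ are large.* Fix $S\in\mathcal S$ and put $H(\beta)=\partial_SF(\beta,\beta,\dots)$. We claim that, for a suitable $\theta_0$ depending only on $p$,
$$|H(\theta_0L^{-3/2})|\ge cL^{(p-1)/2}.\tag{8}$$
For odd $p$, take $\theta_0=0$ and use Lemma 5. For even $p$, we have $H(0)=0$, and all terms of $H'(0)=\sum_k\partial_k\partial_SF(0)$ have the same sign. Those with $k\in[L,2L)$ give $|H'(0)|\ge cL^{p/2+1}$. Lemma 4 justifies termwise differentiation and gives $|H''|\le KL^{(p+5)/2}$. The left side of (8) is thus at least $(c\theta_0-K\theta_0^2)L^{(p-1)/2}$, and a small $\theta_0>0$ suffices.

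For a smooth function $\phi$, symmetry of the input law gives
$$E[s\phi(s)]=E[s^2\phi'(\zeta s)]=\sigma^2E[\phi'(s^*)].$$
Here $\zeta$ is independent of $s$ and uniform on $[-1,1]$, and the law of $s^*$ is that of $\zeta s$ reweighted by $s^2/\sigma^2$. Applying this in each coordinate of $S$ yields
$$f_S=(v\sigma)^p\,E\,\partial_SF\big((\beta+vs_k^*)_k\big),$$
where $s_k^*=s_k$ outside $S$. All the $s_k^*$ are independent, symmetric and bounded by $1$.

Replace the $s_k^*$ by zero one at a time. The first-order terms have mean zero, so the expectation changes in total by at most
$$\sum_kv^2\sup|\partial_k^2\partial_SF|\le K\theta^2L^{(p-1)/2}.$$
By (8), for sufficiently small $\theta$,
$$f_S^2\ge c\,\theta^{2p}L^{-p-1}\qquad(S\in\mathcal S).\tag{9}$$

*2) The unwanted coefficients are small.* Let $E_k$ denote averaging over $s_k$. For a finite set $A$, the operator $\prod_{k\in A}(I-E_k)$ projects onto the $P_\alpha$ whose support contains $A$. Applied to $F((\beta+vs_k)_k)$, it gives an average of mixed differences, bounded by $(2v)^{|A|}\sup|\partial_AF|$. Hence the $f_\alpha^2$ with more than $p$ non-zero entries in $\alpha$ sum to at most
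$$\sum_{|A|=p+1}(2v)^{2p+2}\sup|\partial_AF|^2\le K\theta^{2p+2}/L.$$

If $\alpha_k\ge2$, then $P_\alpha$ is orthogonal to all functions that are affine in $s_k$. By Taylor's formula, the $f_\alpha^2$ with some entry at least $2$ sum to at most
$$\sum_kv^4\sup|\partial_k^2F|^2\le K/L^2.$$
These two groups include every $\alpha$ of degree above $p$. Finally, for $n=\lceil L\ln L\rceil$, the $f_\alpha^2$ with $n$-old $\alpha$ sum to at most
$$\sum_{k\ge n}(2v)^2\sup|\partial_kF|^2\le K/L^2.$$

*3) Counting the capacity.* Put $c_0=\theta^{2p+1}$. By monotonicity, we may assume that $\eta^2=c_0NL^{-p-1}$. Lemma 3 and (9) give
$$R\succeq c\,\theta^{2p}L^{-p-1}\,\Omega_p\Omega_p^T .$$
Thus $R$ has $\nu$ eigenvalues of size at least $c\eta^2/\theta$. Since $\nu\le L^p$, Lemma 1(ii) shows that the total capacity is at least $\nu-K\theta L^p$.

By Lemmas 1(i) and 3, $C_\alpha\le Nf_\alpha^2/\eta^2$. The three groups in step 2 therefore contribute at most $K\theta L^p+K\theta^{-2p-1}L^{p-1}$. Every other $\alpha$ of degree different from $p$ has smaller degree and is supported in $[0,n)$. There are at most $pn^{p-1}$ of these. Hence
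$$IPC_p\ge\nu-K\theta L^p-K\theta^{-2p-1}L^{p-1}-pn^{p-1}.$$
Choose $\theta$ small, and then $L_0$ large. ∎

*Proof of Theorem 2(a):* We use Weil's bound [18, Theorem 5.41]. If a monic polynomial of degree $n\ge1$ over $\mathbb F_N$ has distinct roots, then the Legendre symbols of its values sum to at most $(n-1)\sqrt N$ in absolute value.

Suppose $L\le N$, and let $S\ne S'$ belong to $\mathcal S$. Apply the bound to $\prod_{k\in S\triangle S'}(X-k)$. The convention $\chi_0=1$ changes at most $2p$ terms, so $|\chi_S^T\chi_{S'}|\le4p\sqrt N$. In the Frobenius norm,
$$\|\Omega_p^T\Omega_p/N-I\|_F^2\le16p^2M^2/N.$$
Every eigenvalue of $\Omega_p^T\Omega_p/N$ below $1/2$ contributes more than $1/4$ to the left side. Hence $\nu\ge M/2$ whenever $M\le N/(128p^2)$.

Apply Lemma 6 with $\delta=p^{-p}/4$, and set
$$L=\Big\lfloor\min\Big\{\big(N/(128p^2)\big)^{1/p},\ (c_0N/\eta^2)^{1/(p+1)}\Big\}\Big\rfloor.$$
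If $L\ge L_0$, then $IPC_p\ge p^{-p}L^p/4$, as required.

Otherwise, $\min\{N,(N/\eta^2)^{p/(p+1)}\}$ is bounded by a constant. In that case use the weights for $L_0$. Since $\|R\|\le N$ and $\eta^2\le N$, equation (2) gives $IPC_p\ge f_S^2/2$ for any $S\in\mathcal S$. This is a positive constant. ∎

*Proof of Theorem 2(b):* For $p=1$, use the Legendre pattern with $L=N$. Up to the order of its columns, $\Omega_1$ is circulant. Non-trivial Gauss sums have modulus $\sqrt N$, so $N-1$ of its singular values are at least $\sqrt N-1$. Thus $\nu\ge N-1$ for large $N$, and Lemma 6 with tolerance $\delta/2$ applies.

For $p\ge2$, assume $\delta<1$, and put $\gamma=\delta/5$ and $L=\lceil p(N/\gamma)^{1/p}\rceil$. Then $M\ge N/\gamma$ and $L^p\le(2p)^pN/\gamma$, and $L<N$ for large $N$.

Draw the signs independently and uniformly. For $S\ne S'$, the $N$ translates of $S\triangle S'$ modulo the prime $N$ are distinct, so $E(\chi_S^T\chi_{S'})^2=N$. The matrix $\Omega_p\Omega_p^T/M$ has unit diagonal, and therefore
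$$E\|\Omega_p\Omega_p^T/M-I\|_F^2=\frac{MN^2+M(M-1)N}{M^2}-N\le\gamma N.$$
As $M\ge N$, some pattern has $\nu\ge(1-4\gamma)N$. Lemma 6 with tolerance $\gamma^2/(2p)^p$ gives $IPC_p\ge(1-5\gamma)N$. The permitted noise variance $c_0NL^{-p-1}$ is at least $c'N^{-1/p}$. ∎

## Appendix D. Proof of Theorem 3

We may treat $g,V,b$ as deterministic and take $N$ large. Constants may depend on $p,\eta,\Lambda$ and the input law, but not on $g,V,b$. Let $0<\varepsilon\le1/5$, to be fixed at the end, and put
$$L=\lceil N^{1/(p+1+\varepsilon)}\rceil,\qquad T=\lceil L^{1+\varepsilon}\rceil,\qquad\tau=L^{-1+\varepsilon}.$$
Let $D=3T$ in the orthogonal case and $D=3\lfloor N^{1/3}\rfloor$ in the Gaussian case. In the latter case $T=o(D)$, since $p\ge3$.

*Lemma 7:* Suppose that at most $D$ vectors are multiplied by $W$ in turn, each vector being determined by the earlier products. Fix $\rho>0$. Outside an event of probability $O(e^{-cD})$, every $y$ in the span of these vectors and its image $u=Wy$ satisfy:

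(a) $|u|^2=g^2|y|^2\,(1+O(L^{-4/3}))$;

(b) $|\langle u,e\rangle|=O(L^{-1})\,|u||e|$ for all $e\in\mathrm{span}(V,b)$;

(c) $|u|_4^4=(3+O(L^{-1/5}))\,|u|^4$ and $|u|_6=O(L^\varepsilon)\,|u|$;

(d) $|u_i|\ge\rho|u|$ for all but at most $2\rho N$ indices $i$.

*Proof:* We use the standard conditioning argument, as in [19]. Orthonormalize the vectors successively, inserting new directions where necessary, to obtain $y_1,\dots,y_D$. Condition on the products preceding step $j$, which determine $y_j$.

In the Gaussian case, $\sqrt N\,Wy_j/g$ is then a fresh standard Gaussian vector. These vectors form an $N\times D$ standard Gaussian matrix $\Gamma$. In the orthogonal case, $Oy_j$ is uniform on the unit sphere orthogonal to the earlier products. The span of the $Oy_j$ thus has the same law as the range of $\Gamma$, and (a) holds exactly. It suffices to study $\Gamma$.

The matrix deviation inequality [20, Theorem 11.1.5], with Gaussian concentration, states the following. If a seminorm satisfies $\phi(x)\le\lambda\|x\|$, then with probability at least $1-e^{-D}$,
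$$\sup_{\|a\|=1}\big|\phi(\Gamma a)-E\phi(\Gamma a)\big|\le K\lambda\sqrt D.$$
Apply this to $|\cdot|_q$ for $q=2,4,6$, with $\lambda=N^{-1/q}$. The respective means are $1+O(N^{-1/2})$, $3^{1/4}+O(N^{-1/2})$ and $O(1)$. Apply it also to the normalized length of the projection onto $\mathrm{span}(V,b)$, where $\lambda=N^{-1/2}$ and the mean is $O(N^{-1/2})$.

We have $\sqrt{D/N}=O(L^{-1})$ in the orthogonal case and $\sqrt{D/N}=O(L^{-4/3})$ in the Gaussian case. In both cases, $\sqrt DN^{-1/4}=O(L^{-1/5})$ and $\sqrt DN^{-1/6}=O(L^\varepsilon)$. This proves (a)–(c).

Slabs in $\mathbb R^D$ have VC dimension $O(D)=o(N)$. By the uniform law of large numbers [20, Section 8.3] and bounded differences, with probability $1-O(e^{-cN})$ the fraction of rows of $\Gamma$ in every slab is within $\rho$ of its Gaussian measure. For $\|a\|=1$ we have $|\Gamma a|\le1.1$, and the slab $\{z:|a^Tz|\le1.1\rho\}$ has measure below $\rho$. This proves (d). ∎

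*Reduction.* We will construct a vector $\tilde x$, depending on $W$, that is either a function of the last $L$ inputs or an affine function of the inputs. It will satisfy
$$E|x-\tilde x|^2=O(1/T),\tag{10}$$
where the expectation is over both $W$ and the inputs. Every $L$-old $P_\alpha$ of degree $p\ge2$ is orthogonal to the coordinates of such a vector. Lemma 1(i) and Bessel's inequality then give
$$E[IPC_p]\le L^p+O(N/T)=O(L^p),$$
which is the assertion.

Label the present time $T$, and let $x(t)$ be the run started from $x(0)=0$. Write
$$d(t)=Vs(t)+b,\qquad u(t)=Wx(t-1),\qquad z(t)=u(t)+d(t),\qquad\kappa^2=|V|^2+|b|^2 .$$
For each fixed input sequence, apply Lemma 7 to this run, to the run defining $\tilde x$ below and, in the Gaussian case, to the run defining $x$. Let $\mathcal H$ be the span of the products. We work on the good event and treat its complement at the end.

In the orthogonal case, Lemma 2 gives $|x-x(T)|^2=O(1/T)$. The same holds in the Gaussian case. There, by (a), the term $1/q_j$ in (7) acquires a factor $1-O(L^{-4/3})$, and $TL^{-4/3}\to0$. It remains to approximate $x(T)$.

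*Case 1: $g\le1-\tau$.* Let $\tilde x(t)$ be the run started from zero at time $T-L$, and put $\tilde x=\tilde x(T)$ and $\Delta(t)=x(t)-\tilde x(t)$. By (a),
$$|\Delta(t)|^2\le(1-c\tau)\,|\Delta(t-1)|^2\qquad(T-L<t\le T).\tag{11}$$
Hence $|\Delta(T)|^2\le e^{-cL^\varepsilon}$, which suffices.

*Case 2: $g>1-\tau$ and $\kappa\ge\tau$.* We use the same $\tilde x$ and show that saturation forces (11). By (b),
$$|z|^2\ge(1-KL^{-2})|u|^2+|d|^2/2.$$
Together with (c) and $\Lambda$-density, this gives $|z|_4\le K|z|$. Since $\tanh^2a\ge a^2/(1+a^2)$, the Cauchy–Schwarz inequality yields
$$|\tanh z|^2\ge\frac{|z|^4}{|z|^2+|z|_4^4}\ge\frac{|z|^2}{1+K|z|^2}.$$
Put $Z_0=0$ and $Z_t=\min\{\tau,|z(t)|^2\}$. These estimates and (a) give
$$Z_t\ge\min\big\{\tau,\ (1-K\tau)Z_{t-1}+|d(t)|^2/2\big\}.$$
Iterating over $\ell=\lceil1/\tau\rceil$ steps, we obtain for $t\ge\ell$
$$Z_t\ge c\,\min\Big\{\tau,\ \sum_{j=0}^{\ell-1}|d(t-j)|^2\Big\}.$$
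The summands are i.i.d., lie in $[0,2\kappa^2]$, and have mean at least $\sigma^2\kappa^2$. By Hoeffding's inequality, $|z(t)|^2\ge c\tau$ for all $T-L<t\le T$, outside a set of inputs of probability at most $Le^{-c\ell}$.

Fix such a $t$. Since $|z|_4\le K|z|$, the Paley–Zygmund inequality shows that $z_i(t)^2\ge c\tau$ for at least $c_1N$ indices, where $c_1>0$ depends only on $\Lambda$. Apply (d) to $w=W\Delta(t-1)$ with $\rho=c_1/4$. At least $c_1N/2$ of these indices also satisfy $|w_i|\ge\rho|w|$.

A chord of tanh with one endpoint at $a$ has slope at most $1-\frac13\tanh^2(a/2)$. Indeed, the slope is the average of $1-\tanh^2$ over an interval, at least a third of which lies outside $(-|a|/2,|a|/2)$. It follows that $|\Delta(t)|^2\le(1-c\tau)|w|^2$, and (a) gives (11).

*Case 3: $\kappa<\tau$.* We show that the network is nearly affine. Write $X\lesssim Y$ for $X\le KL^{A\varepsilon}Y$, where $A$ is an absolute constant.

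By (a) and (b),
$$|x(t)|^2\le|z(t)|^2\le(1+KL^{-4/3})|x(t-1)|^2+4\tau^2.$$
Thus $Q_t=|u(t)|^2\lesssim L^{-1}$. By $\Lambda$-density, $\max_i|d_i(t)|\lesssim L^{-1}$. Decompose
$$x(t)=(1-Q_t)\,u(t)+d(t)+h(t)+k(t),\tag{12}$$
where $h=\tanh u-(1-|u|^2)u$ and $k=\tanh(u+d)-\tanh u-d$.

We have $|k_i|\le|d_i|(|u_i|+|d_i|)^2$ and $|\tanh u_i-u_i|\le|u_i|^3/3$. By (c), $|k|\lesssim L^{-2}$ and $|h|\lesssim L^{-3/2}$.

On $\mathcal H$, the quartic form $|u|_4^4-3|u|^4$ is $O(L^{-1/5})|u|^4$. By polarization, with the cube taken coordinatewise,
$$\langle u^3,w\rangle-3|u|^2\langle u,w\rangle=O(L^{-1/5})\,|u|^3|w|\qquad(u,w\in\mathcal H).$$
Now use $\tanh a=a-a^3/3+O(|a|^5)$, and bound the contribution of the remainder by $K|u|_6^5|w|_6$. This gives
$$|\langle h(t),w\rangle|\lesssim L^{-17/10}\,|w|\qquad(w\in\mathcal H).\tag{13}$$

Square (12), and use (a), (b), (13) and the norm bounds above. We obtain
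$$\Big|Q_{t+1}-g^2\big[(1-Q_t)^2Q_t+|d(t)|^2\big]\Big|\lesssim L^{-11/5}.$$
Let $\hat Q_t$ solve this recursion without error, starting from $\hat Q_1=0$. It depends only on the inputs and lies in $[0,2T\tau^2]\subset[0,1]$. The map $Q\mapsto(1-Q)^2Q$ is $1$-Lipschitz on $[0,1]$, so
$$|Q_t-\hat Q_t|\lesssim L^{-6/5}.$$
Changing one input changes $\hat Q_t$ by at most $2\tau^2$. The Efron–Stein inequality therefore gives $\mathrm{Var}\,\hat Q_t\lesssim L^{-3}$.

Put $\bar Q_t=E\hat Q_t$, and define
$$\tilde x(0)=0,\qquad\tilde x(t)=(1-\bar Q_t)\,W\tilde x(t-1)+d(t).$$
The numbers $\bar Q_t$ are deterministic, so $\tilde x=\tilde x(T)$ is affine in the inputs. By (12), the error $\Delta(t)=x(t)-\tilde x(t)$ equals $w+n$, where
$$w=(1-\bar Q_t)\,W\Delta(t-1)\in\mathcal H,\qquad n=h(t)+k(t)+(\bar Q_t-Q_t)\,u(t).$$
Let $\omega_t=L^{-17/10}+L^{-1/2}|\hat Q_t-\bar Q_t|$. The preceding estimates give
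$$|\langle w,n\rangle|\lesssim\omega_t|w|,\qquad|n|^2\lesssim L^{-3}+\omega_t^2,\qquad E\omega_t^2\lesssim L^{-17/5}.$$
Expand $|w+n|^2$, and use (a) and the inequality $2X|w|\le|w|^2/T+TX^2$. This yields
$$|\Delta(t)|^2-(1+K/T)\,|\Delta(t-1)|^2\lesssim L\omega_t^2+L^{-3}.$$
After $T$ steps, the expectation of $|\Delta(T)|^2$ over the good event is $\lesssim L^{-7/5}$. This is $O(1/T)$ once $\varepsilon$ is a sufficiently small absolute constant.

*Exceptional events.* The exceptional probabilities decay faster than any power of $N$, and all tanh states are bounded. The only other vector is the affine $\tilde x$ of Case 3, for which
$$|\tilde x|\le KT\max\{1,\|W\|\}^T.$$
In the orthogonal case this is $O(T)$. In the Gaussian case, the standard tail bound for $\|W\|$ gives $E|\tilde x|^4\le K^T$. Since $T=o(D)$ there, the Cauchy–Schwarz inequality shows that an event of probability $O(e^{-cD})$ contributes $o(1/T)$. This proves (10), and hence the theorem. ∎
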